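# Bounded Memory and the Limit Value in Stochastic Stackelberg Games

Claude

*Autonomous unpublished manuscript*

Abstract— **We consider finite general-sum stochastic Stackelberg games in which the leader can send public signals and the follower best responds exactly. We prove that a policy that is stationary except for a nondecreasing counter with $M$ values comes within $C/M$ of the best history-dependent commitment, where $C$ does not depend on the discount factor. It follows that the normalized Stackelberg value converges as the discount factor tends to one, with no ergodicity or genericity assumption. This extends the Bewley–Kohlberg limit theorem from zero-sum games to general-sum commitment. A three-state example shows that the rate $1/M$ is optimal and that the limit can be transcendental.**

## I. Introduction

When the leader of a stochastic game [14] commits to a policy, it can use promises about the future to steer the follower today. An optimal commitment may therefore depend on the whole history. Algorithms, on the other hand, need a class of policies with finitely many parameters. Das et al. [6] give conditions under which a two time-scale policy gradient method converges to a stationary point within the class of Markov stationary policies. They note, following [16], that this class need not contain an optimal commitment. We ask how much must be added to the state before stationary policies become nearly optimal, and whether the amount must grow with the effective horizon $1/(1-\gamma)$.

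History-dependent commitment is commonly studied for a leader who can signal to the follower before each move [5], [10]. In this model, [10] approximates the sets of achievable payoffs by polytopes. For finite horizons, [8] obtains nearly optimal policies with exact incentives, using a discretization that grows with the horizon. Exact algorithms are known for game trees [4] and turn-taking games [17]. Without signals, [7] studies discounted and mean-payoff Stackelberg values on deterministic turn-based graphs. To our knowledge, no memory bound independent of the horizon was known for general stochastic games.

A closely related question is whether the Stackelberg value has a limit as the players become patient. In zero-sum games it equals Shapley's value, whose convergence is the theorem of Bewley and Kohlberg [2]. That theorem is fragile. It fails with compact action sets [15], with hidden states [18], and for the set of Nash equilibrium payoffs of a finite two-player game [13]. Its proof relies on stationary optimal policies, which a general-sum leader does not have.

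In this paper, we answer both questions for the signaling model. Memory $M$ suffices for error $C/M$ at every discount factor (Theorem 1), and the Stackelberg value converges (Theorem 2). There is a game with rational data in which the rate $1/M$ cannot be improved and the limit is $1/e$ (Theorem 3). The algebraic argument of [2] therefore cannot be applied to the Stackelberg value itself.

Several ingredients are known. The recursion on promised payoffs follows [1], and enforcement by minmax punishment appears in [4], [10]. That the weight on the uncommitted party can only rise over time is a classical principle of dynamic contracting [9], [11], [12], and a related structure is used in [17]. The new steps are a rounding of this weight whose error does not accumulate over time, and a proof that the weight matters only near finitely many orders of magnitude.

Section II defines the model and Section III constructs the policy. Section IV contains the main estimate on the value function. Section V states and proves the convergence results. The example is analyzed in the appendix.

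## II. Problem Formulation

*a) Game definition:* The game has a set $S$ of $n$ states, finite action sets $A_1$ for the leader and $A_2$ for the follower, transition probabilities $\mathbb P(s'|s,a,b)$, rewards $R_i(s,a,b)\in[0,1]$, and an initial distribution $\rho$. The discount factor $\gamma\in(0,1)$ is a parameter, and $\varepsilon=1-\gamma$.

At each stage the state is observed, the leader sends a signal, and both players then act simultaneously. Signals and past actions are public. Signals affect neither rewards nor transitions.

*b) Policies and value functions:* A leader policy $\pi_1$ specifies a finitely supported distribution of the signal after every history, and a mixed action after every signal. A follower policy $\pi_2$ specifies a mixed action after every history and signal. The normalized payoffs are
$$V_i(\pi_1,\pi_2)=\varepsilon\,\mathbb E\sum_{\tau\ge0}\gamma^\tau R_i(s_\tau,a_\tau,b_\tau).$$
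A leader policy has *memory $M$* if:

- it uses at most $M$ signals;
- its mixed action depends only on the current state and signal;
- the distribution of the signal depends only on the current state and on the state, signal and actions of the preceding stage.

Such a policy is stationary on a finite enlargement of the state space. The stationary policies of [6] have memory one.

*c) Stackelberg equilibrium:* As in the equilibrium definition of [6], the follower maximizes its unregularized payoff. Ties are broken in favor of the leader, so the Stackelberg value is
$$\mathrm{val}(\gamma)=\sup\{V_1(\pi_1,\pi_2):\ \pi_2\in\operatorname{argmax}V_2(\pi_1,\cdot)\}.$$
Let $\mathrm{val}_M(\gamma)$ be the same supremum over leader policies with memory $M$. The follower is unrestricted in both cases.

We use two facts from real algebraic geometry [3]. A function defined by a first-order formula over the reals is semialgebraic. A bounded semialgebraic function of one variable has a convergent expansion in fractional powers on each side of every point, including the endpoints of its interval of definition.

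## III. Proposed Policy

*a) Shortfalls and plans:* Let $v_s^+$ be the largest payoff the follower can obtain from $s$ when both players act in its interest. Let $v_s^-$ be its value when the leader minimizes its payoff. Both players have stationary optimal policies in this zero-sum game [14].

For a state $s$, a follower action $b$ and a mixed leader action $x$, define
$$
\begin{aligned}
r(x)&=\varepsilon R_1(s,x,b),\qquad p(x)=\gamma\,\mathbb P(\cdot|s,x,b),\\
c(x)&=v_s^+-\varepsilon R_2(s,x,b)-p(x)v^+,\\
\sigma(x)&=v_s^+-c(x)-\max_{b'}\big[\varepsilon R_2(s,x,b')+\gamma\,\mathbb P(\cdot|s,x,b')v^-\big].
\end{aligned}\tag{1}
$$
We suppress the dependence on $(s,b)$. The functions $r,p,c$ are affine and nonnegative, and $\sigma$ is concave and piecewise affine. We interpret discounting as termination with probability $\varepsilon$ after each stage. All payoffs and potentials are zero after termination.

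A *plan* from $s$ is a finitely supported lottery over nodes. A *node* specifies a pair $(b,x)$, and a plan for every leader action and next state that can occur.

The *payoff* of a plan or node is the expected sum $w$ of $r$. Its *shortfall* is the expected sum $y$ of $c$. By telescoping, the follower receives $v_s^+-y$, so $w,y\in[0,1]$. At a node, write $y=c(x)+z$ and call $z$ the *continuation shortfall*. A plan is *admissible* if
$$z\le\sigma(x)\tag{2}$$
at every node. Equivalently, the follower always receives at least the maximum in (1).

The pure stationary plan attaining $v^+$ has zero shortfall. It is admissible because $v^-\le v^+$. We call it the *free plan*.

Let $K_s$ be the set of pairs $(y,w)$ of admissible plans from $s$. For a *budget* $y\ge0$, put
$$F_s(y)=\sup\{w:(y',w)\in K_s,\ y'\le y\}.$$
We write $F(y)=(F_s(y))_s$ for a scalar budget and $F(\mathbf y)=(F_s(\mathbf y_s))_s$ for a vector of budgets.

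*Proposition 1:* The following statements hold.

1) $K_s$ is compact, and is the convex hull of the points
$$\big(c(x)+p(x)\mathbf y,\ r(x)+p(x)\mathbf w\big)\tag{3}$$
over all $(b,x)$ and $(\mathbf y_{s'},\mathbf w_{s'})\in K_{s'}$ with $p(x)\mathbf y\le\sigma(x)$. In particular, $F_s$ is concave and nondecreasing, and its supremum is attained.

2) $\mathrm{val}(\gamma)=\sum_s\rho(s)F_s(1)$.

3) If $x=(1-\phi)x'+\phi x''$ with $\phi\in[0,1]$, and $\mathbf y\ge0$ satisfies $(1-\phi)p(x')\mathbf y\le\sigma(x)$, then
$$F_s\big(c(x)+(1-\phi)p(x')\mathbf y\big)\ge(1-\phi)\big(r(x')+p(x')F(\mathbf y)\big).\tag{4}$$

*Proof:* Lotteries make $K_s$ convex. Let $\Gamma(K)$ denote the family of convex hulls in part 1. Averaging continuations over the leader's action, conditionally on the next state, gives $K=\Gamma(K)$. Since $\Gamma$ is monotone and preserves compactness, the closures satisfy $\bar K\subseteq\Gamma(\bar K)$. Decomposing a point of $\bar K_s$ repeatedly produces a plan whose nodes carry bounded labels satisfying (3). As $\gamma<1$, these labels are the true shortfalls and payoffs. Hence $\bar K=K$.

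A leader policy and a best response define a plan, by including the follower's action in each node. The follower can always secure $v^-$ from the next stage, so (2) holds at every node reached with positive probability. Conversely, given an admissible plan, let the leader signal the node and switch permanently to its minmax policy if the follower does not play $b$. By (2), obedience is a best response. This proves part 2.

For part 3, use in (3) at each $s'$ a mixture of an optimal plan for the budget $\mathbf y_{s'}$ and the free plan, with weights proportional to $(1-\phi)p(x')_{s'}$ and $\phi p(x'')_{s'}$. ∎

*b) The ratchet policy:* For a *price* $m\in[0,\infty)$, let $(y_s(m),w_s(m))$ be the maximizer of $w-my$ over $K_s$ with the largest $y$. For $m=\infty$, take $(0,F_s(0))$. These are extreme points of $K_s$. Both coordinates are nonincreasing in $m$, and $w_s(m)=F_s(y_s(m))$. Put
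$$W(m)=\sum_s w_s(m).$$

Each of these extreme points has a representation (3), which we fix. It satisfies
$$\mathbf y_{s'}\le y_{s'}(m)\quad\text{whenever }p(x)_{s'}>0.\tag{5}$$
For $m=\infty$ this holds because the shortfall is zero. If it failed for a finite $m$, replacing the continuation at $s'$ by $(y_{s'}(m),w_{s'}(m))$ would preserve (2) and strictly increase $w-my$.

Choose prices $0=m_0<m_1<\dots<m_N=\infty$. The *ratchet policy* signals a level $k$, initially $0$. In state $s$ at level $k$, it uses the pair $(b,x)$ from the representation of $(y_s(m_k),w_s(m_k))$.

- If the follower does not play $b$, the level becomes $N+1$ and the leader plays its minmax policy forever.
- If the follower plays $b$ and $k=N$, the level stays at $N$.
- If the follower plays $b$, $k<N$ and the next state is $s'$, then (5) gives $l\ge k$ and $\eta\in[0,1]$ with $\mathbf y_{s'}=(1-\eta)y_{s'}(m_l)+\eta y_{s'}(m_{l+1})$. The next level is $l+1$ with probability $\eta$, and $l$ otherwise.

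This policy has memory $N+2$, and its level never decreases.

*Proposition 2:* Obedience is a best response to the ratchet policy, and gives the leader at least
$$\mathrm{val}(\gamma)-\sum_{l=0}^{N-1}\Big(1-\frac{m_l}{m_{l+1}}\Big)\big(W(m_l)-W(m_{l+1})\big).\tag{6}$$

*Proof:* The lotteries preserve expected shortfalls. Hence the true shortfall at $(s,k)$ is $y_s(m_k)$, and (2) holds.

Consider one lottery. Let $\Delta y$ and $\Delta w$ be the decreases of $y_{s'}$ and $w_{s'}$ from $m_l$ to $m_{l+1}$. Optimality at these two prices gives
$$\mathbf w_{s'}\le w_{s'}(m_l)-m_l\eta\Delta y,\qquad m_l\Delta y\ge\frac{m_l}{m_{l+1}}\Delta w.$$
The lottery replaces $\mathbf w_{s'}$ by a label with mean $w_{s'}(m_l)-\eta\Delta w$. It therefore loses at most $\eta(1-m_l/m_{l+1})\Delta w$.

The total loss is the expected sum of these losses. For each $l$, the lotteries between $l$ and $l+1$ select $l+1$ at most once in any play. The expected sum of their probabilities $\eta$ is thus at most one, which proves (6). ∎

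## IV. Properties of the Value Function

As $\gamma\to1$, the relevant prices can span an unbounded number of orders of magnitude. If the leader gained a little at each of them, (6) would not give a uniform bound. This section excludes that possibility.

Fix $\gamma^*\in[0,1]$ and let $\gamma$ approach it from one side. For each $(s,b)$, consider the possibly empty polytope
$$\Pi=\{(x,z):x\in\Delta(A_1),\ 0\le z\le\sigma(x)\}.$$
The vectors $v^\pm$ are semialgebraic in $\gamma$. Near $\gamma^*$, the vertices of $\Pi$ therefore form a fixed finite list $(x^i,\sigma_i)$ of bounded semialgebraic functions. Put $c_i=c(x^i)$.

Choose an integer $q$ such that all these functions, and $v^\pm$, are convergent power series in $|\gamma-\gamma^*|^{1/q}$. Set
$$Q=(n+1)!,\qquad t=|\gamma-\gamma^*|^{1/(qQ)}.$$
All the data then lie in the field $\mathbb F$ of convergent Laurent series in $t^Q$ with finitely many negative powers. Each nonzero element of $\mathbb F$ has the form $at^{Qk}(1+O(t))$ with $a\ne0$ and $k\in\mathbb Z$.

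Below, $C\ge1$ and $\alpha\in(0,1]$ may change from line to line. They depend only on the game, on $\gamma^*$ and on the chosen side.

*Proposition 3:* For all sufficiently small $t$, all integers $j\ge0$, all $\Lambda\ge1$ and all $s$,
$$F_s(t^j/\Lambda)-F_s(\Lambda t^{j+1})\le C\Lambda^{-\alpha}.\tag{7}$$

We prove this by downward induction on $j$.

*a) Very small budgets:* Choose $J\ge0$ such that every nonzero $c_i$ is at least $t^J/C$. If $c_i=0$, then (4) with zero budgets gives $r(x^i)+p(x^i)F(0)\le F_s(0)$. At any other vertex the left side is at most one. By taking convex combinations,
$$r(x)+p(x)F(0)\le F_s(0)+Cc(x)/t^J$$
at every admissible node. Summing along a plan gives
$$F_s(y)\le F_s(0)+Cy/t^J.\tag{8}$$
This proves (7) for $j\ge J$. From now on, fix $j<J$ and assume (7) for all larger indices.

*b) Freezing the continuation shortfall:* Define
$$\omega=\omega(z)=t^{j+1}/z+z/t^j.$$
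The *band* is the set of pairs $(t,z)$ with $\omega\le\omega_0$, where $\omega_0$ is a sufficiently small constant. Note that $\omega\ge2\sqrt t\ge t$.

*Lemma 1:* Let $H(z)$ be a nonzero ratio of polynomials of degree at most $n+1$ with coefficients in $\mathbb F$. There are $a\ne0$ and integers $k,d$, with $|d|\le n+1$, such that on the band
$$H(z)=at^{Qk}z^d(1+O(\omega)).$$
If $H$ is affine, then $d\in\{0,1\}$. In all cases, either $H=H^\infty+O(\omega)$ for a real constant $H^\infty$, or $|H|\ge1/(C\omega)$ throughout the band.

*Proof:* If $0<|d|\le n+1$, then $d$ divides $Q$, so $t^{Qk}z^d=(z/t^l)^d$ for an integer $l$. The ratio $z/t^l$ is at most $\omega$ when $l\le j$, and at least $1/\omega$ when $l\ge j+1$. Together with $t\le\omega$, this shows that every nonconstant monomial with $|d|\le n+1$ is either at most $\omega$ throughout the band or at least $1/\omega$ throughout it.

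Apply this to the ratios of the terms of a polynomial. One term exceeds all the others by a factor of at least $1/(C\omega)$. Dividing the dominant terms of the numerator and denominator gives the expansion, and the same observation gives the final alternative. ∎

Let $X(z)=\{x:\sigma(x)\ge z\}$ be the slice of $\Pi$ at height $z$. Every $\sigma_i$ is either at most $Ct^{j+1}$ or at least $t^j/C$, so it stays on one side of $z$ throughout the band. Thus $X(z)$ is the convex hull of the *basic actions*
$$x^i+\frac{z-\sigma_i}{\sigma_{i'}-\sigma_i}(x^{i'}-x^i),\qquad \sigma_i<z<\sigma_{i'}.$$
They form a fixed finite list, and are affine in $z$ with coefficients in $\mathbb F$.

A *rule* $\psi$ assigns to each state either the instruction to stop, or an action $b$ together with a basic action for $(s,b)$. Suppose it is run with $z$ held fixed, and that stopping in $s'$ pays $f_{s'}$, where $f\in[0,1]^S$. Let $U_s^\psi(z,f)$ be its payoff from $s$. Let $\kappa_s^\psi(z)$ be the expected sum of $c/z$ before stopping.

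The payoff is affine in $f$ with coefficients in $[0,1]$. By Cramer's rule, Lemma 1 applies to these coefficients and to $\kappa_s^\psi$, unless they vanish identically. Hence
$$U^\psi(z,f)=T_\psi f+O(\omega)$$
uniformly in $f$, for an affine map $T_\psi$ that does not depend on $(t,z)$.

Call $\psi$ *affordable* if $\kappa_s^\psi$ is bounded on the band for every $s$. Define, coordinatewise,
$$Tf=\max_{\psi\text{ affordable}}T_\psi f.$$
The map $T$ sends $[0,1]^S$ to itself. It is monotone and nonexpansive in the maximum norm. Since stopping everywhere is affordable, $Tf\ge f$.

*Lemma 2:* We have $T\circ T=T$. Moreover, let $g\in[0,1]^S$ satisfy $Tg=g$, and let $(t,z)$ be in the band. There is a vector $h$ with $g\le h\le g+C\omega$ such that, for all $(s,b)$ and $x\in X(z)$,
$$r(x)+p(x)h\le h_s+C\omega c(x)/z,\tag{9}$$
$$r(x)+p(x)g\le g_s+C\omega+Cc(x)/t^j.\tag{10}$$

*Proof:* Fix $f\in[0,1]^S$ and any rule $\psi$. Let $E$ be the set of states at which $\kappa^\psi$ is unbounded on the band. By Lemma 1, $\kappa^\psi\ge1/(C\omega)$ on $E$. The probability of reaching $E$ from $s$ is therefore at most $C\omega\kappa_s^\psi$. Modifying $\psi$ to stop on $E$ gives an affordable rule. It follows that, for a constant $C_0$,
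$$U_s^\psi(z,f)-C_0\omega\kappa_s^\psi(z)\le(Tf)_s+C\omega.$$

Consider the finite discounted stopping problem with the basic actions, running reward $r-C_0\omega c/z$ and stopping reward $f$. Some rule is optimal for it. Its value $h\in[0,1]^S$ therefore satisfies $f\le h\le Tf+C\omega$. Its Bellman inequality is (9), which extends to $X(z)$ by convexity.

Iterating (9) along an affordable rule gives $T_\psi h\le h+C\omega$. Hence $Tf\le Th\le h+C\omega$, and
$$TTf\le Th+C\omega\le h+C\omega\le Tf+C\omega.$$
Since $\omega$ can be arbitrarily small, $TTf=Tf$. Taking $f=g$ gives the required $h$.

It suffices to prove (10) for a basic action. By Lemma 1, its value of $c$ is zero, of order $t^k$, or of order $t^kz$, for an integer $k$. As $t^{j+1}\le z\le t^j$, either $c\le Cz$ or $c\ge t^j/C$. In the first case, (10) follows from (9). In the second, it holds because its left side is at most one. ∎

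The next lemma shows that the leader can nearly realize $T$ by multiplying its budget by a factor that does not depend on $t$.

*Lemma 3:* If $\zeta\le y$ and $\omega\le\bar\omega\le\omega_0$ on $[\zeta,y]$, then
$$F(y)\ge TF(\zeta)-C\big(\bar\omega+(\zeta/y)^\alpha\big).$$

*Proof:* Fix an affordable rule $\psi$ and put $f=F(\zeta)$. Abbreviate $U_s(z)=U_s^\psi(z,f)$. Let $c_s(z)$ be the value of $c$ at the action that $\psi$ prescribes in $s$. Affordability gives $c_s(z)\le Cz$.

We construct a plan that carries a budget $y_\tau\in[\zeta,y]$, starting from $y_0=y$. In state $s$ it proceeds as follows.

- If $\psi$ stops, it switches to an optimal plan for the budget $\zeta$.
- Otherwise, if $y_\tau<\zeta+c_s(\zeta)$, it *gives up* and switches to the free plan.
- Otherwise it chooses $y_{\tau+1}\in[\zeta,y_\tau]$ with $y_{\tau+1}+c_s(y_{\tau+1})=y_\tau$, which is possible by continuity. It plays the action of $\psi$ at height $y_{\tau+1}$.

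The shortfall never exceeds the current budget. In the third case the continuation shortfall is thus at most $y_{\tau+1}\le\sigma(x)$, so the plan is admissible.

Let $\nu$ be the time of switching or termination, and let $r_\tau$ be the reward at stage $\tau$. The linear equations defining $U$ give
$$\mathbb E\Big[\sum_{\tau<\nu}r_\tau+U_{s_\nu}(y_\nu)\Big]=U_{s_0}(y)+\mathbb E\sum_{\tau<\nu}\big[U_{s_\tau}(y_{\tau+1})-U_{s_\tau}(y_\tau)\big].\tag{11}$$
Each $U_s$ is a rational function of bounded degree, so it has a bounded number of monotone pieces. It stays within $C\bar\omega$ of a constant on $[\zeta,y]$, so its total variation there is at most $C\bar\omega$. Since $y_\tau$ is monotone, the last sum in (11) has absolute value at most $C\bar\omega$ on every path. The plan therefore earns at least
$$(T_\psi f)_{s_0}-C\bar\omega-\Pr(\text{give up}).$$

Apply the same argument to $\kappa^\psi$, starting at any stage. It bounds the conditional expectation of the remaining sum of $c_{s_\tau}(y_{\tau+1})/y_{\tau+1}$ by a constant $C'$. We may take $C'$ large enough that also
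$$\log(y_\tau/y_{\tau+1})\le c_{s_\tau}(y_{\tau+1})/y_{\tau+1}\le C'.$$
By Markov's inequality, from any stage $\log y_\tau$ falls by a further $2C'$ with probability at most $1/2$. The overshoot is at most $C'$. It therefore falls by $3C'k$ with probability at most $2^{-k}$. Giving up requires $y_\tau<C\zeta$, so its probability is at most $C(\zeta/y)^\alpha$. ∎

*c) Leaving the band from below:* The next lemma is the only place where the induction hypothesis is used.

*Lemma 4:* There is a constant $C_1\ge1$ with the following property. Let $\Lambda$ be sufficiently large, with $\Lambda\le t^{-1/4}$, and put $\zeta=\Lambda t^{j+1}$. Every admissible node in state $s$ with $z\le\zeta$ and $c(x)\le t^j/\Lambda$ has payoff at most $F_s(C_1\zeta)+C\Lambda^{-\alpha}$.

*Proof:* Let $\mathbf y_{s'}$ be the expected shortfall after the node, conditional on the next state $s'$. Then $z=p(x)\mathbf y$. By concavity, the payoff is at most $r(x)+p(x)F(\mathbf y)$.

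Write $(x,z)=\sum_i\theta_i(x^i,\sigma_i)$ as a convex combination of vertices. Every vertex is either *cheap*, with $c_i\le Ct^{j+1}$, or *expensive*, with $c_i\ge t^j/C$. The expensive vertices have total weight $\theta\le C/\Lambda\le1/2$.

Let $(x',z')\in\Pi$ be the normalized mixture of the cheap vertices, and let $e$ be the sum of $\theta_i\sigma_i$ over the expensive ones. Then
$$z=(1-\theta)z'+e,\qquad p(x')\mathbf y\le\frac z{1-\theta}\le2\zeta,\qquad c(x')\le C\zeta.$$
For any vector of budgets, replacing $x$ by $x'$ lowers $r+pF$ by at most $\theta$.

*Case 1: $e\le\Lambda^{-1/2}z$.* The budgets $\mathbf y'=(1-\Lambda^{-1/2})\mathbf y$ satisfy $p(x')\mathbf y'\le z'\le\sigma(x')$. Concavity gives $F(\mathbf y')\ge F(\mathbf y)-\Lambda^{-1/2}$. The claim follows from (4) with $\phi=0$.

*Case 2: $e>\Lambda^{-1/2}z$.* Choose an expensive vertex $i$ that maximizes $\sigma_i/c_i$. This ratio is positive, and is of order $t^k$ for one of finitely many integers $k$. We have
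$$z<\Lambda^{1/2}e\le\Lambda^{1/2}(\sigma_i/c_i)c(x)\le C\Lambda^{-1/2}t^{j+k}.\tag{12}$$

If $k\le0$, put $\mathbf y'=\mathbf y$. If $k\ge1$, put $\mathbf y'_{s'}=\min\{\mathbf y_{s'},\zeta t^k\}$. In the latter case, (12) shows that the states with $\mathbf y_{s'}>\Lambda^{-1/4}t^{j+k}$ have total $p(x)$-weight at most $C\Lambda^{-1/4}$. At every other state, (7) for the index $j+k$ and the factor $\Lambda^{1/4}$ bounds the loss from truncation. Thus, in both cases,
$$p(x)F(\mathbf y')\ge p(x)F(\mathbf y)-C\Lambda^{-\alpha},\qquad p(x')\mathbf y'\le2\zeta t^{k^+},$$
where $k^+=\max\{k,0\}$.

Set $\phi=2\zeta t^{k^+}/\sigma_i$. Then $\phi c_i\le C\zeta$, and so $\phi\le C\zeta/t^j\le C/\Lambda\le1$. By concavity of $\sigma$,
$$\sigma\big((1-\phi)x'+\phi x^i\big)\ge\phi\sigma_i\ge p(x')\mathbf y'.$$
Apply (4) with $x''=x^i$ and the budgets $\mathbf y'$. The resulting shortfall is at most $C\zeta$, and the total loss of payoff is at most $\theta+\phi+C\Lambda^{-\alpha}$. ∎

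*Proof of Proposition 3:* Take $\Lambda$ and $\zeta$ as in Lemma 4, with $\Lambda\ge\max\{C_1,2/\omega_0\}$. On $[\zeta,t^j/\Lambda]$ we have $\omega\le2/\Lambda$, and this interval contains $\Lambda\zeta$. Put $g=TF(C_1\zeta)$. Lemma 2 gives $Tg=g$, and Lemma 3 gives
$$F(\Lambda^2t^{j+1})\ge g-C\Lambda^{-\alpha}.\tag{13}$$
We will show that
$$F(t^j/\Lambda^2)\le g+C\Lambda^{-\alpha}.\tag{14}$$

Take an admissible plan from $s$ with shortfall at most $t^j/\Lambda^2$. Write $y_\tau=c(x_\tau)+z_\tau$ for the shortfall of its node at stage $\tau$. Since $z_\tau$ is the conditional expectation of $y_{\tau+1}$, the process $y_\tau$ is a nonnegative supermartingale.

Let $\nu$ be the first stage at which play has terminated, $y_\tau>t^j/\Lambda$, or $z_\tau\le\zeta$. By the maximal inequality, the second event has probability at most $1/\Lambda$. If only the third occurs, Lemma 4 bounds the remaining payoff by $g_{s_\nu}+C\Lambda^{-\alpha}$. The payoff of the plan is therefore at most
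$$g_s+\mathbb E\sum_{\tau<\nu}d_\tau+C\Lambda^{-\alpha},\qquad d_\tau=r(x_\tau)+p(x_\tau)g-g_{s_\tau}.$$

For $l\ge0$, put $\zeta_l=2^l\zeta$ and $\omega_l^*=\omega(\zeta_l)$. Let *phase $l$* consist of the stages $\tau<\nu$ with
$$\zeta_l\le\min_{\tau'\le\tau}z_{\tau'}<2\zeta_l.$$
Each phase is a single interval of time, and only phases with $\zeta_l\le t^j/\Lambda$ occur. Throughout phase $l$, (2) gives $x_\tau\in X(\zeta_l)$.

At the first stage of phase $l$, (10) gives $d_\tau\le C\omega_l^*+Cc(x_\tau)/t^j$. At that stage $z_\tau<2\zeta_l$, so the conditional expectation of the sum of all later values of $c$ is less than $2\zeta_l$.

For the other stages of the phase, take $h$ from Lemma 2 at height $\zeta_l$ and put $u=h-g$. Then $0\le u\le C\omega_l^*$, and (9) gives
$$d_\tau\le u_{s_\tau}-p(x_\tau)u+C\omega_l^*c(x_\tau)/\zeta_l.$$
Membership of $\tau$ in the phase is known at stage $\tau$, so the terms in $u$ telescope in expectation. These stages thus contribute at most $C\omega_l^*$ in total.

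Summing two geometric series gives $\sum_l\omega_l^*\le4/\Lambda$. Hence
$$\mathbb E\sum_{\tau<\nu}d_\tau\le C\sum_l\omega_l^*+Ct^{-j}\,\mathbb E\sum_\tau c(x_\tau)\le C/\Lambda,$$
which proves (14).

Together, (13) and (14) give (7) with $\Lambda^2$ in place of $\Lambda$, for all factors between a constant and $t^{-1/2}$. Smaller factors are covered by increasing $C$. For larger factors the left side of (7) is nonpositive. This completes the induction, which has only $J$ steps. ∎

We now translate from budgets to prices. Call $1,t^{-1},\dots,t^{-J}$ the *critical prices*.

*Proposition 4:* For small $t$ and every $\Lambda\ge1$, the function $W$ decreases by at most $C\Lambda^{-\alpha}$ on each nonempty interval among
$$[0,1/\Lambda],\qquad[\Lambda t^{-j},\,t^{-j-1}/\Lambda]\quad(0\le j<J),\qquad[\Lambda t^{-J},\infty].$$

*Proof:* Comparison with the free plan gives $y_s(m)\le1/m$. Hence, for $0<m<\infty$ and every $y\ge0$,
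$$F_s(y)-my\le w_s(m)\le F_s(1/m).$$
For the first interval, take $y=1$. For the last, use (8). For a middle interval, use the upper bound at its left endpoint, and the lower bound with $y=\sqrt\Lambda\,t^{j+1}$ at its right endpoint. The decrease of $w_s$ is then at most
$$F_s(t^j/\sqrt\Lambda)-F_s(\sqrt\Lambda\,t^{j+1})+\Lambda^{-1/2},$$
and (7) applies. ∎

## V. Convergence of the Value

*Theorem 1:* For every finite game there is a constant $C$ such that, for all $M\ge1$ and all $\gamma\in(0,1)$,
$$0\le\mathrm{val}(\gamma)-\mathrm{val}_M(\gamma)\le C/M.$$
For $M\ge3$, a ratchet policy achieves this bound.

*Proof:* First let $\gamma$ lie in a one-sided neighborhood of $\gamma^*$ on which Proposition 4 holds. Fix its exponent $\alpha$ and put $\beta=2/\alpha$. For an integer $L\ge1$, use the prices $0$, $\infty$ and
$$t^{-j}(L/k)^{\pm\beta},\qquad 0\le j\le J,\quad1\le k\le L.$$
The ratchet policy has memory at most $2L(J+1)+3$.

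For a cell $[m_l,m_{l+1}]$ of this grid, let $\Lambda_l$ be the minimum of $\max\{mt^j,1/(mt^j)\}$ over $m$ in the cell and $0\le j\le J$. We claim that
$$1-m_l/m_{l+1}\le2\beta\Lambda_l^{1/\beta}/L.\tag{15}$$
This is immediate if $\Lambda_l\ge L^\beta$. Otherwise, take an index $j$ attaining the minimum. The cell lies between two consecutive grid points belonging to $j$, with indices $k$ and $k+1$. Then $\Lambda_l\ge(L/(k+1))^\beta$ and
$$1-m_l/m_{l+1}\le\beta\log(1+1/k)\le2\beta/(k+1),$$
which gives (15).

By Proposition 4, the total decrease of $W$ over the cells with $\Lambda_l\ge2^i$ is at most $C2^{-\alpha i}$. Group the cells according to $2^i\le\Lambda_l<2^{i+1}$. The loss in (6) is then at most
$$\frac CL\sum_{i\ge0}2^{\alpha i/2}2^{-\alpha i}\le\frac CL.$$
Taking $L$ proportional to $M$ proves the bound on this neighborhood. Bounded values of $M$ are covered by increasing $C$, since payoffs lie in $[0,1]$.

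At a single discount factor $\gamma=\gamma^*\in(0,1)$, the proof of (8) gives $F_s(y)\le F_s(0)+Cy$. Proposition 4 and the argument above then hold with $J=0$. Thus every point of $[0,1]$ has a neighborhood in which one constant works for all discount factors. Compactness of $[0,1]$ completes the proof. ∎

*Theorem 2:* In every finite game, $\lim_{\gamma\to1}\mathrm{val}(\gamma)$ exists.

*Proof:* A policy with memory $M$ is described by finitely many probabilities. Against it, the follower faces a finite Markov decision process on pairs of a state and a signal. The best responses are the policies that almost surely use only optimal actions of this process. Choosing the leader's preferred response is a second finite Markov decision process, so that response can be taken pure and stationary on these pairs.

Consequently $\mathrm{val}_M$ is defined by a first-order formula in $\gamma$. It is bounded and semialgebraic, so it has a limit at $1$. By Theorem 1,
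$$\limsup_{\gamma\to1}\mathrm{val}(\gamma)-\liminf_{\gamma\to1}\mathrm{val}(\gamma)\le C/M$$
for every $M$. ∎

*Theorem 3:* There is a game with three states, deterministic transitions and rewards in $\{0,1\}$ such that
$$\lim_{\gamma\to1}\mathrm{val}(\gamma)=\frac1e,\qquad\lim_{\gamma\to1}\mathrm{val}_M(\gamma)\le\frac1e-\frac1{32(M+1)}\quad\text{for all }M\ge1.$$

The proof is given in Appendix I.

*Remark 1:* For a game with rational data, each $\lim_{\gamma\to1}\mathrm{val}_M(\gamma)$ is an algebraic number that can be found by quantifier elimination. These numbers increase to the limit value with error $O(1/M)$. Theorem 3 shows that the limit value itself need not be algebraic.

*Remark 2:* Signals are unnecessary if every leader action has $n+1$ distinguishable copies with the same rewards and transitions. A ratchet policy needs one binary lottery for each possible next state. Driving these by a single uniform variable gives at most $n+1$ joint outcomes, which the leader can announce through its choice of copy. We do not settle convergence for arbitrary games without signals, or for the entropy-regularized follower used in the algorithm of [6].

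## Appendix I: Proof of Theorem 3

Play starts in a live state. There are also two absorbing states, $0$ and $1$, in which the follower receives $0$ and $1$ per stage respectively, and the leader receives $0$. The table gives $(R_1,R_2)$ and the next state for each action pair in the live state.

| | stay | leave |
|---|---|---|
| wait | $(0,0)$, live | $(0,0)$, state $0$ |
| take | $(1,0)$, live | $(0,1)$, state $1$ |
| retire | $(0,1)$, state $1$ | $(0,1)$, state $1$ |

*a) Lower bound:* Let the leader retire at stage $k$. At each stage $\tau<k$, let it take with probability $\gamma^{k-\tau}$ and wait otherwise. From stage $\tau$, the follower obtains $\gamma^{k-\tau}$ whenever it chooses to leave, and also if it never leaves. Staying is thus a best response, and gives the leader $k\varepsilon\gamma^k$. With $k=\lfloor1/\varepsilon\rfloor$, this tends to $1/e$.

*b) Upper bound:* Fix any leader policy and best response. Let $v_\tau$ be the follower's continuation payoff after the signal at stage $\tau$, and let $\mathbb E_\tau$ denote conditional expectation at that point. Put $\tilde v_\tau=\varepsilon R_2+\gamma v_{\tau+1}$, so that $\mathbb E_\tau\tilde v_\tau=v_\tau$. Let $\Phi(v)=v\log(1/v)$, with $\Phi(0)=0$.

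In the live state, let $\mu$ be the conditional probability of moving to state $1$. Since the follower could leave,
$$v_\tau\ge x(\text{take})+x(\text{retire})=\mu+\mathbb E_\tau R_1.$$
We have $\tilde v_\tau=1$ on a move to state $1$, and $\tilde v_\tau=\gamma v_{\tau+1}$ otherwise. Therefore
$$\mathbb E_\tau\Phi(\tilde v_\tau)=\gamma\,\mathbb E_\tau\Phi(v_{\tau+1})+(v_\tau-\mu)\log(1/\gamma)\ge\mathbb E_\tau\big[\varepsilon R_1+\gamma\Phi(v_{\tau+1})\big].$$
The inequality between the outer terms also holds in the absorbing states, where both vanish.

The function $\Phi(v)+v^2/2$ is concave on $[0,1]$. Jensen's inequality and summation over $\tau$ give
$$V_1\le\mathbb E\Phi(v_0)-\frac12\,\mathbb E\sum_\tau\gamma^\tau(\tilde v_\tau-v_\tau)^2.\tag{16}$$
Since $\Phi\le1/e$, the limit value is $1/e$.

*c) Policies with memory $M$:* For such a policy, $v_\tau$ takes at most $M+2$ values. Its running maximum therefore increases at most $M+1$ times. Let $\nu$ be the stage at which play moves to state $1$, with $\nu=\infty$ if it never does. The Cauchy–Schwarz inequality gives, on every path,
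$$\sum_\tau\gamma^\tau(v_{\tau+1}-v_\tau)^2\ge\gamma^\nu\frac{(1-v_0)^2}{M+1}.$$
Also $\mathbb E_0\gamma^\nu=v_0$. Since $|\tilde v_\tau-v_{\tau+1}|\le\varepsilon$, we have $(\tilde v_\tau-v_\tau)^2\ge\frac12(v_{\tau+1}-v_\tau)^2-\varepsilon^2$. Substituting in (16),
$$V_1\le\max_{v\in[0,1]}\Big[\Phi(v)-\frac{v(1-v)^2}{4(M+1)}\Big]+\frac\varepsilon2.$$
On $[1/4,1/2]$ we have $v(1-v)^2\ge1/8$. Outside this interval, $\Phi(v)\le(\log2)/2<1/e-1/64$. The maximum is thus at most $1/e-1/(32(M+1))$, and letting $\varepsilon\to0$ completes the proof. ∎
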